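# SEQUENTIAL SEARCH BY SEVERAL SEARCHERS WHOSE LOSSES ARE NOT REPORTED

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A team of $k$ Searchers seeks a stationary object in finitely many cells. Each inspection may overlook the object, and may cost the life of the Searcher who makes it, independently and with known probabilities depending on the cell. Let $V_k$ be the greatest probability of discovery when the point of each loss is reported, and $U_k$ the greatest when all routes must be fixed in advance. It is shown that, for every $k$ and all data,

$$U_k\ge cV_k,\qquad c=1-\tau e^{-\tau}=0.7819\ldots,$$

where $\tau\in(0,1)$ solves $\mathrm{Li}_2(e^{-\tau})=-(1-\tau)\log(1-e^{-\tau})$. No larger constant serves for all $k$. For problems whose detection probabilities are at most a given $\lambda$, the limit of the worst ratio $U_k/V_k$ as $k\to\infty$ is also determined.

**1. Introduction.** Sweat [11] considered a Searcher who survives an inspection of cell $i$ with probability $\beta_i$. He proved that it is best to inspect a cell maximizing the current chance of detection divided by $1-\beta_i$.

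Suppose that a lost Searcher can be replaced, up to $k$ Searchers in all. If it is known where he fell, his successor can resume there. But it may be known only that he did not return. The successor must then choose between repeating work which has probably been done and skipping work which may not have been. We ask how much this ignorance can cost.

Hall [6] extended Sweat's problem to random overlook probabilities, and Lidbetter [9] treated a game with the same kind of risk. Both have one Searcher. Several mortal agents appear in scheduling. Agnetis and Lidbetter [2] compare a greedy fixed schedule with the best fixed schedule when no job is duplicated. Benoit et al. [3] and Agnetis et al. [1] allow duplication in related models, the latter proving NP-hardness for two machines.

The closest result is that of Epstein and Ma [4] on the hiring model of Purohit, Gollapudi and Raghavan [10]. They show that $k$ disjoint lists of candidates, fixed in advance, earn at least $1-1/e$ times as much as sequential offers. Reading an inspection as an offer and a loss as an acceptance gives $U_k\ge(1-1/e)V_k$. Without duplication the constant $1-1/e=0.632\ldots$ cannot be improved (Section 5).

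Our results are these.

(i) With suitable duplication, $U_k\ge cV_k$ for every $k$ and all data, and $c=0.7819\ldots$ is the best constant independent of $k$.

(ii) Among problems with detection probabilities at most $\lambda$, the infimum of $U_k/V_k$ tends to an explicit $c(\lambda)$ as $k\to\infty$. It increases from $c$ to $1$ as $\lambda$ decreases from $1$ to $0$.

We do not determine the worst ratio for a fixed $k\ge2$.

**2. Model.** The object is in cell $i$ with probability $s(i)$, $i=1,\dots,R$. An inspection of its cell $i$ finds it with probability $p(i)=1-q(i)$, and a discovery counts at once. After any unsuccessful inspection of $i$, the Searcher is lost with probability $1-\beta_i$, where $0\le\beta_i<1$. All these chance events are independent.

It is convenient to let the search run as though every inspection failed. If $N_i$ inspections of cell $i$ are then carried out, the payoff is

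$$\textstyle\sum_i s(i)\,E[1-q(i)^{N_i}].\tag{1}$$

A *reporting* team of $k$ Searchers may base each choice on the whole past, including its losses. A *silent* team chooses $k$ sequences of cells, called routes, and each Searcher follows his route until it ends or he is lost. The suprema of (1) are $V_k$ and $U_k$, respectively. Thus $U_k\le V_k$, and $U_1=V_1$ is the value in [11]. A *plan* is a lottery over $k$-tuples of routes. Its payoff is an average, hence at most $U_k$.

Call the pair $(i,n)$, $n\ge1$, a *look* at cell $i$. It has reward $r=s(i)p(i)q(i)^{n-1}$, hazard $h=1-\beta_i$ and index $v=r/h$. Sweat's rule takes successively, among the next looks of the $R$ cells, one of largest index. Number the looks $j=1,2,\dots$ in this order. Then $v_j\downarrow0$, and every look with positive reward is listed.

Put

$$w(y)=-\log(1-y),\qquad L(y)=\mathrm{Li}_2(y)=\int_0^y\frac{w(u)}u\,du=\int_0^{w(y)}\frac{t\,dt}{e^t-1}.$$

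The ratio $w(y)/y$ increases, and $L(y)/w(y)$ decreases from $1$ to $0$. So for $0<\lambda\le1$ there is a unique $\tau\in(0,1)$ such that

$$L(\alpha)=(1-\tau)W,\qquad\text{where }\alpha=\lambda e^{-\tau},\quad W=w(\alpha).\tag{2}$$

Define $c(\lambda)=1-\tau e^{-\tau}$ and $c=c(1)$. As $\lambda$ decreases to $0$, so does $\tau$, and $c(\lambda)$ increases to $1$. For $\lambda=1$,

$$\tau=0.2919\ldots,\qquad\alpha=0.7468\ldots,\qquad W=1.373\ldots.$$

We shall need the function $\psi(t)=t/(1-e^{-t})$. It has $\psi(0)=1$, $\psi'(0)=\frac12$ and $\psi''(2x)=(x\coth x-1)/(2\sinh^2x)\in[0,\frac16]$. Since $t/(e^t-1)=\psi(t)-t$,

$$\theta-\theta^2/4\le L(y)\le\theta-\theta^2/4+\theta^3/36,\qquad\theta=w(y).\tag{3}$$

We also use the following consequence of the negative association results of Joag-Dev and Proschan [8].

(NA) *Let finitely many fixed vectors in $\mathbb R^k$ be permuted independently and uniformly. For $m=1,\dots,k$, let $f_m$ be a nonnegative function of the $m$th coordinates of the permuted vectors. If the $f_m$ are all nonincreasing, or all nondecreasing, then $E\prod f_m\le\prod Ef_m$.*

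**3. The solution.** In this section $\tau,\alpha,W$ are the constants for $\lambda=1$. The first theorem is a form of the familiar rule that offers be made in decreasing order of value (compare [10]).

THEOREM 1. *It is optimal for a reporting team to follow Sweat's sequence, each Searcher resuming where the last was lost. If the $\xi_j$ are independent indicators with means $h_j$, then*

$$V_k=\textstyle\sum_n(v_n-v_{n+1})\,E\min(k,\xi_1+\dots+\xi_n).\tag{4}$$

PROOF. Identify $(i,n)$ with the team's $n$th inspection of $i$, and let $\xi_j$ indicate that look $j$ is fatal if made. If look $j$ is made with probability $a_j$, the payoff is

$$\textstyle\sum_jr_ja_j=\sum_n(v_n-v_{n+1})\sum_{j\le n}h_ja_j.\tag{5}$$

The inner sum is the expected number of losses at looks $1,\dots,n$. That number is at most $\min(k,\xi_1+\dots+\xi_n)$, with equality for the stated procedure. ∎

Define

$$Z_1=k,\qquad x_j=\min(1,Z_j),\qquad Z_{j+1}=Z_j-h_jx_j,\tag{6}$$

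and put $M_n=\sum_{j\le n}h_jx_j=k-Z_{n+1}\le k$. Note that $Z_{j+1}$ is a nondecreasing function of $Z_j$.

In a silent plan we label each inspection with a look at the same cell. A look is *covered* if some inspection bearing its label is carried out.

LEMMA 1. *Suppose that a plan covers look $j$ with probability $a_j$, and that $\sum_{j\le n}h_ja_j\ge cM_n$ for all $n$. Then $U_k\ge cV_k$.*

PROOF. If $m$ looks at cell $i$ are covered, then $N_i\ge m$. Also $s(i)(1-q(i)^m)$ is the sum of the $m$ largest rewards of that cell. So the plan earns at least (5).

Let $Y_j=E(k-\xi_1-\dots-\xi_{j-1})^+$. Then

$$Y_{j+1}=Y_j-h_jP(\xi_1+\dots+\xi_{j-1}<k)\ge Y_j-h_j\min(1,Y_j),$$

so $Y_j\ge Z_j$ by induction. The expectation in (4) is $k-Y_{n+1}\le M_n$. ∎

Assume from now on that $k\ge2$. We build routes by a finite, predetermined sequence of *steps*, each specifying a look and a probability $\eta$. The steps are divided into groups of at most $k$. Each group has its own independent, uniformly random ranking of the Searchers. Its $m$th step is offered to the Searcher of rank $m$, who appends the look to his route with probability $\eta$, using an independent coin.

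Two kinds of group are allowed:

- steps which all specify the same look, with $\eta=1$ except possibly at the last;
- two steps which are adjacent in the whole sequence.

Let $\gamma_g$ be the sum of $\eta h$ over the steps of group $g$ taken so far. Call $u=\prod_g(1-\gamma_g/k)$ the current *level*.

LEMMA 2.

(i) *Each Searcher survives his route so far with probability $u$. A next step in group $g$, with hazard $h$, is carried out with probability $y=\eta\prod_{f\ne g}(1-\gamma_f/k)\ge\eta u$. It lowers the level by $hy/k$.*

(ii) *If the steps of a group are carried out with probabilities $y_1,\dots,y_m$, then the probability that none is carried out is at most $\prod(1-y_l)$.*

(iii) *If after the last step each survivor independently passes a further test with probability $\pi$, then the probability that nobody passes is at most $(1-u\pi)^k$.*

PROOF. A Searcher is offered at most one step of each group. Group $f$ gives him a fatal inspection with probability $\gamma_f/k$, independently over groups. The Searcher offered the next step of $g$ has had no earlier step of $g$. This proves (i).

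For (ii), fix the group's own ranking. Its steps go to distinct Searchers, whose fates are independent given the other rankings. At any given point, a Searcher's chance of having received a fatal inspection from another group is nonincreasing in his rank there. (For a group of the second kind, exchange the names of ranks 1 and 2 if necessary.) Hence his conditional chance of not carrying out his step is nonincreasing in his ranks, and (NA) applies. The same argument, using all the rankings, proves (iii). ∎

The plan will not duplicate looks while the level is at least $\alpha$. Afterwards it will raise the coverage of as many looks as it can to $\alpha$.

Let $y_j=\prod_{l<j}(1-h_l/k)$, and let $A$ be the last $j$ with $y_j\ge\alpha$. Put

$$u_0=y_{A+1}<\alpha,\qquad B=kL(u_0)/W.$$

By (2), and because $L'\le W/\alpha$ on $(0,\alpha]$,

$$B\le k(1-\tau),\qquad\alpha B\le ku_0.\tag{7}$$

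For $j>A$ define $Z'_j$ and $x'_j$ by the recursion (6), started from $Z'_{A+1}=B$.

LEMMA 3. *There is a plan with $a_j\ge y_j$ for $j\le A$ and $a_j\ge\alpha x'_j$ for $j>A$.*

PROOF. Put $\theta_0=W/k$ and $b=1-e^{-\theta_0}$. By concavity and monotonicity,

$$1-(1-y)^k\ge\alpha\min(1,y/b),\qquad0\le y\le1.\tag{8}$$

Begin with one step for each of the looks $1,\dots,A$, in separate groups and with $\eta=1$. Look $j$ is covered with probability $y_j$, and the level falls to $u_0$.

If $B<1$, let every Searcher continue with $A+1,A+2,\dots$. We have $u_0\ge bB$. This is clear if $u_0\ge b$, and otherwise it follows from $L(u_0)\le u_0w(b)/b$. Since $x'_j=B\prod_{A<l<j}(1-h_l)$, Lemma 2(iii) and (8) finish this case.

Suppose $B\ge1$. Let $T$ be the last $j$ with $Z'_j\ge1$, and put $\zeta=Z'_T-1$. Then

$$0\le\zeta<h_T,\qquad\zeta+\textstyle\sum_{A<j<T}h_j=B-1.\tag{9}$$

We have $x'_j=1$ for $A<j\le T$. For $j>T$,

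$$x'_j=(1+\zeta-h_T)\pi_j,\qquad\pi_j=\textstyle\prod_{T<l<j}(1-h_l).$$

*An early step for $T$.* Let $\mathscr E$ be an independent event of probability $\zeta/h_T$. Directly after the step for $A$, and in the same group, take a step for $T$. It is accepted with probability $\alpha/y_A$ if $\mathscr E$ occurs, and refused otherwise. Given $\mathscr E$, look $T$ is covered with probability $\alpha$. The level falls to $u_0-\zeta\alpha/k$.

*The middle looks.* Give each look $j$ with $A<j<T$ its own group. Its *deficit* is $d_j=W-\sum w(y)$, summed over its steps so far. While some deficit is positive, give a step to a look with the largest deficit $d$, in the manner of Graham's scheduling rule [5]. Use $\eta=1$ if this makes $w(y)\le d$. Otherwise choose $\eta<1$ so that $w(y)=d$. By Lemma 2(ii), a look with deficit zero is covered with probability at least $1-e^{-W}=\alpha$.

We claim that *the level never falls below $b$.* Granting this, every step with $\eta=1$ has $w(y)\ge W/k$. Each deficit is therefore removed within $k$ steps, so the procedure is admissible and terminates.

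To prove the claim, put $D=\sum_{A<j<T}h_jd_j$ and

$$\Phi=kL(u)-D-W.$$

Initially $kL(u)\ge kL(u_0)-\zeta W=W(B-\zeta)$, so $\Phi\ge0$ by (9).

Interpolate a step of hazard $h$ by a parameter $\sigma\in[0,h]$, letting $u$ decrease at rate $y/k$ and $D$ at rate $w(y)$. Then

$$\Phi'=w(y)-y\,w(u)/u.$$

This is negative only if $y<u$, which requires $\eta<1$.

Consider a step with $\eta<1$. Even with $\eta=1$ its probability would be at most $u_0<\alpha$, so $d<W$. Thus every middle look has had a first step, which multiplied the level by $1-h_j/k$. The step for $T$ multiplied it by at most $1-\zeta/k$. By (9),

$$u\le u_0e^{-(B-1)/k}=e^{1/k}u_0e^{-L(u_0)/W}\le e^{1/k-1}.$$

The last inequality holds because $ue^{-L(u)/W}$ increases on $(0,\alpha]$ to the value $e^{-1}$.

The function $w(e^{x-1})$ is convex, is less than $0.46$ at $x=0$, and is less than $0.94$ at $x=\frac12$. Hence $\theta=w(u)\le0.46+0.96/k$, and (3) gives

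$$L(u)\ge\kappa\theta,\qquad\kappa=0.885-0.24/k.$$

Let $k\ell$ be the total hazard of the looks having positive deficit at the start of this step, minus $\sigma$. Then $D\le k\ell d$. Over the steps with $\eta<1$, the variable $\ell$ traverses nonoverlapping subintervals of $[0,\ell_0]$, where $\ell_0=(B-1)/k\le0.709-1/k$ by (7).

At a point where $\Phi\le0$ and $\Phi'<0$, we have $d<\theta$ and

$$\kappa\theta\le\theta_0+\ell d.\tag{10}$$

We show that at such a point

$$-\Phi'\le\frac{\theta_0^2}{8\kappa(\kappa-\ell)}.\tag{11}$$

If $d\ge\theta/2$, the bounds on $\psi$ give

$$-\Phi'=\frac d{\psi(d)}[\psi(\theta)-\psi(d)]\le\frac{d(\theta-d)}{1+d/2}\Big(\frac12+\frac{\theta+d}{12}\Big)\le\frac{d(\theta-d)}2.$$

By (10), $\theta-d\le[\theta_0-(\kappa-\ell)d]/\kappa$. Maximizing over $d$ gives (11).

If $d<\theta/2$, use Hoeffding's inequality [7], $\log(1-\phi+\phi e^{-\theta})\le-\phi\theta+\theta^2/8$ for $0\le\phi\le1$. With $\phi=y/u$ it gives $-\Phi'\le\theta^2/8$. By (10), $\theta\le\theta_0/(\kappa-\ell/2)$. Since $(\kappa-\ell/2)^2\ge\kappa(\kappa-\ell)$, we again have (11).

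If $\Phi$ is negative at some point, integrate (11) from its last preceding zero. It follows that throughout the procedure

$$\Phi\ge-\frac{k\theta_0^2}8I,\qquad I=\int_0^{\ell_0}\frac{d\ell}{\kappa(\kappa-\ell)}=\frac{\ell_0}{\kappa^2}\sum_{m\ge0}\frac{(\ell_0/\kappa)^m}{m+1}.$$

Now $\ell_0\le0.709(1-1/k)$ and $\kappa\ge0.885(1-1/(2k))$. Hence $\ell_0/\kappa\le0.709/0.885$ and $\ell_0/\kappa^2\le0.709/0.885^2$. As $\theta_0<0.69$,

$$I\le\frac1{0.885}\log\frac{0.885}{0.176}<1.83<2-\frac{2\theta_0}9.$$

Therefore $L(u)\ge\theta_0-\theta_0^2/4+\theta_0^3/36\ge L(b)$ by (3). This proves the claim.

*The remaining looks.* Let $\bar u\ge b$ be the final level. Conditioning on $\mathscr E$ or its complement only changes the probability $\eta$ of one step, so Lemma 2 still applies. Call the resulting levels $u'$ and $u''$, respectively. They have mean $\bar u$, and $u'\le\bar u\le u''$. Since $ku_0\ge\alpha B\ge\alpha(1+\zeta)$,

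$$\frac{u''}{\bar u}=\frac{ku_0}{ku_0-\zeta\alpha}\le1+\zeta\le1+h_T.$$

Each Searcher's route is now continued, independently, with probability $b/\bar u$. If $\mathscr E$ fails, each continuing Searcher independently appends $T$ with probability $\bar u/u''$. In either case all continuing Searchers then append $T+1,T+2,\dots$.

Given that $\mathscr E$ fails, $T$ is covered with probability at least $1-(1-b)^k=\alpha$. Thus $a_T\ge\alpha$.

A given Searcher reaches $j>T$ with conditional probability $b\pi_ju'/\bar u$ if $\mathscr E$ occurs, and $b\pi_j(u''/\bar u-h_T)$ if it fails. Both numbers are at most $b$, and their mean is $b\pi_j(1+\zeta-h_T)=bx'_j$. Lemma 2(iii) and (8) give $a_j\ge\alpha x'_j$. ∎

THEOREM 2. *For every $k$, $R$, $s$, $p$ and $\beta$, we have $U_k\ge cV_k$.*

PROOF. We may assume $k\ge2$, and check the hypothesis of Lemma 1 for the plan of Lemma 3. Put $G=\sum_{j\le A}h_j$ and $S=\sum_{j\le A}h_j(y_j-\alpha)$. Since $h_jy_j=k(y_j-y_{j+1})$, we have $S=k(1-u_0)-\alpha G$, and also

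$$S=k\sum_{j\le A}(y_j-y_{j+1})\Big(1-\frac\alpha{y_j}\Big)\ge k\int_\alpha^1\Big(1-\frac\alpha y\Big)dy=k(c-\alpha).\tag{12}$$

From $y_A\ge\alpha$ we get $\sum_{j<A}h_j\le k\tau\le k-1$. So $x_j=1$ for $j\le A$, and $Z_{A+1}=k-G\ge0$.

Let $n\le A$. The $y_j$ decrease, so their $h$-weighted mean over $j\le n$ is at least $\alpha+S/G\ge c$, as required.

Let $n>A$, and put $\Delta=(k-G-B)^+$. If $\Delta=0$, then $x'_j\ge x_j$ for $j>A$. If $\Delta>0$, then $Z'_{n+1}\le Z_{n+1}$. In either case $\sum_{A<j\le n}h_jx'_j\ge M_n-G-\Delta$, and so

$$\textstyle\sum_{j\le n}h_ja_j\ge\alpha M_n+S-\alpha\Delta.$$

Since $M_n\le k$, it suffices to show that $S-\alpha\Delta\ge k(c-\alpha)$. For $\Delta=0$ this is (12). For $\Delta>0$,

$$S-\alpha\Delta=k[1-\alpha-u_0+\alpha L(u_0)/W]\ge k(1-\alpha-\alpha\tau)=k(c-\alpha),$$

because $u-\alpha L(u)/W$ increases on $(0,\alpha]$ to the value $\alpha\tau$. ∎

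**4. Behavior of $U_k/V_k$ as $k\to\infty$.** Fix $\lambda\in(0,1]$ and take $\tau,\alpha,W$ from (2). Let $\rho_k(\lambda)$ be the infimum of $U_k/V_k$ over all $R,s,p,\beta$ with $\max_ip(i)\le\lambda$ and $V_k>0$.

LEMMA 4.

(i) $\rho_k(\lambda)\le c(\lambda)/(1-\frac12k^{-1/2})$.

(ii) $\liminf_{k\to\infty}\rho_k(\lambda)\ge c(\lambda)$.

PROOF OF (i). Take $R>k$ cells with $s(i)=1/R$, $p(i)=\lambda$ and $\beta_i=\beta=1-k/R$. Let $N$ be binomial with parameters $R$ and $k/R$. By (4),

$$V_k\ge\frac\lambda kE\min(k,N)=\lambda\Big(1-\frac{E|N-k|}{2k}\Big)\ge\lambda\big(1-\tfrac12k^{-1/2}\big).$$

Put $\mu=\alpha-(1-\alpha)W$. Let $g(y)=(1-\alpha)w(y)$ for $y\le\alpha$, and $g(y)=y-\mu$ for $y\ge\alpha$. Then $g$ is continuous and increasing, and $g(y)\ge(1-\alpha)y$. For any countable family of numbers $y_l\in[0,1]$,

$$\textstyle1-\prod(1-y_l)\le\mu+\sum g(y_l).\tag{13}$$

If all $y_l\le\alpha$, this is the tangent bound for $1-e^{-t}$ at $t=W$. If, say, $y_1>\alpha$, the left side is at most $y_1+(1-\alpha)\sum_{l>1}y_l$, and (13) follows again.

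A Searcher carries out his $(n+1)$st inspection with probability $\beta^n\le e^{-nk/R}$. Suppose the object is in cell $i$. Given his lifetime, his chance of missing it is a product of factors $1$ or $1-\lambda$, one for each planned inspection of $i$. Each factor is nonincreasing in the lifetime. By Chebyshev's correlation inequality, he misses the object with probability at least $\prod(1-\lambda\beta^n)$, taken over those inspections.

Searchers on fixed routes are independent. Applying (13) to each cell and averaging, we get

$$U_k\le\mu+\frac kR\sum_{n\ge0}g(\lambda e^{-nk/R})\le\frac kRg(\lambda)+\mu+\int_0^\infty g(\lambda e^{-t})\,dt.$$

By (2), the last two terms sum to

$$\mu+(\lambda-\alpha-\mu\tau)+(1-\alpha)L(\alpha)=\lambda-\tau\alpha=\lambda c(\lambda).$$

Let $R\to\infty$. ∎

PROOF OF (ii). Fix $\varepsilon\in(0,\frac12)$ and put $c'=c(\lambda)-\varepsilon$. We first construct a random set $\Gamma\subset(0,\infty)$, with at most $J=J(\varepsilon)$ points, such that $E|\Gamma\cap(0,t]|\le t$ for all $t$, and

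$$\textstyle E\prod_{t\in\Gamma}(1-pe^{-t})\le1-c'p,\qquad0\le p\le\lambda.\tag{14}$$

The product is convex in $p$, so it suffices to treat $p=\lambda$.

Give a time $t>\tau$ the weight $\theta=w(\lambda e^{-t})$. Lebesgue measure becomes the decreasing density $f_0(\theta)=1/(e^\theta-1)$ on $(0,W)$, of total weight $\int\theta f_0=(1-\tau)W$. We collect weights into sets of sum $W$, a task akin to complete mixability [12].

Suppose $f_l$ is nonnegative and nonincreasing on $(0,W_l)$, where $W_l=2^{-l}W$. Pair each $\theta>W_l/2$ with $W_l-\theta$, and let $\nu_l$ be the total measure of these pairs. There remains the density $f_{l+1}(\theta)=f_l(\theta)-f_l(W_l-\theta)$ on $(0,W_{l+1})$, again nonnegative and nonincreasing.

Stop after $m$ rounds, where $2^{-m}\le\varepsilon$. Since $\theta f_0\le1$, the unpaired weight is at most $\varepsilon W$. Hence

$$\textstyle1-\tau-\varepsilon\le\sum_{l<m}2^{-l}\nu_l\le1-\tau.$$

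With probability $2^{-l}\nu_l$, let $\Gamma$ consist of the times of $2^l$ independent pairs from round $l$. Its weight is then $W$. With probability $\tau$, let $\Gamma$ be one uniform point of $(0,\tau)$. Otherwise let it be empty. Its intensity is at most Lebesgue measure, and

$$\textstyle1-E\prod_{t\in\Gamma}(1-\lambda e^{-t})\ge(\lambda-\alpha)+(1-\tau-\varepsilon)\alpha\ge\lambda c'.$$

This proves (14).

Now take any problem with $\max p(i)\le\lambda$ and $k\ge2$. Let $n$ be least with $h_1+\dots+h_n\ge k$. By (4), $V_k\le r_1+\dots+r_n$. Put $K=\log(1/\varepsilon)$. Of these $n$ looks discard those at cells with $p(i)=0$, and those after the first $\lceil K/p(i)\rceil$ at each other cell. Let $n_i$ looks remain at cell $i$. The total remaining hazard is less than $k+1$, and $n_ip(i)\le K+1$. Moreover,

$$\textstyle\sum_is(i)(1-q(i)^{n_i})\ge(1-\varepsilon)V_k,\qquad n_ip(i)\le(K+2)(1-q(i)^{n_i}).\tag{15}$$

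Each remaining look draws an independent copy of $\Gamma$. Each point $t$ of that copy becomes a *visit* to the look's cell at time $t$, assigned to an independent, uniformly chosen Searcher. Every Searcher makes his visits in order of time.

Suppose the object is in cell $i$. Mark each visit to $i$ independently with probability $p(i)$. The object is found exactly when a marked visit is carried out.

Let $X(t)$ be the total hazard of the visits with times at most $t$. Call the draw *good* if $X(t)\le(k-1)(t+\varepsilon)$ for all $t$. Given the points and marks of any one look, $X(t)$ has mean at most $(k+1)t+J$ and variance at most $J^2(k+1)$. Also $X$ is nondecreasing and never exceeds $3J(k-1)$. Apply Chebyshev's inequality at the multiples of $\varepsilon/2$ up to $3J+1$. It bounds the conditional probability of a bad draw by a number $\delta_k\to0$ which does not depend on the problem.

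Hence the probability of a bad draw having at least one mark is at most $Jn_ip(i)\delta_k$. The probability that two marked visits have the same Searcher is at most $(Jn_ip(i))^2/k$.

Fix a good draw, its marks, and an assignment of the marked visits to distinct Searchers. A marked visit at time $t$ is carried out with probability $\prod(1-h/k)$, taken over the earlier unmarked visits. This is at least $e^{-X(t)/(k-1)}\ge e^{-t-\varepsilon}$. The assignment of an unmarked visit is a uniform permutation of $(1,0,\dots,0)$. By (NA) and concavity, some marked visit is carried out with probability at least

$$1-\prod_{\rm marked}(1-e^{-t-\varepsilon})\ge e^{-\varepsilon}\Big[1-\prod_{\rm marked}(1-e^{-t})\Big].$$

By (14), the unconditional expectation of the bracket is at least $1-(1-c'p(i))^{n_i}\ge c'(1-q(i)^{n_i})$. Subtract the two exceptional probabilities and use (15). The object is found with probability at least

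$$\big[e^{-\varepsilon}c'-(K+2)\big(J\delta_k+J^2(K+1)/k\big)\big](1-q(i)^{n_i}).$$

Average over $i$, use (15) again, and let $k\to\infty$ and then $\varepsilon\to0$. ∎

Combining Lemma 4 with Theorem 2, we obtain

THEOREM 3. *For each $\lambda\in(0,1]$, $\lim_{k\to\infty}\rho_k(\lambda)=c(\lambda)$. For every $k$,*

$$c\le\rho_k(1)\le c/(1-\tfrac12k^{-1/2}).$$

*In particular, $c$ is the largest constant for which Theorem 2 holds.*

**5. An example.** Take $R$ equally likely cells with $p(i)=1$ and $\beta_i=\beta=1-k/R$. Let $R\to\infty$ and then $k\to\infty$. A reporting team succeeds with probability tending to $1$.

A silent team which divides the cells, giving $n_m$ of them to Searcher $m$, earns at most

$$\frac1k\sum_m(1-\beta^{n_m})\le1-\beta^{R/k}\to0.632\ldots.$$

By Theorem 2 and the proof of Lemma 4(i), the best silent team earns $0.7819\ldots$ in the limit. The plan of Lemma 3 attains this limit. It assigns about $29.2$ per cent of the cells to one Searcher each, early in his route, and arranges that almost every other cell is inspected with probability about $0.747$.

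If instead $p(i)=\frac12$ for all $i$, the limiting ratio of the two values is $c(\frac12)\approx0.882$. A repeated inspection is then no longer wasted, and the reports are worth less.

REFERENCES

[1] Agnetis, A., Benini, M., Detti, P., Hermans, B. and Pranzo, M. (2022). Replication and sequencing of unreliable jobs on parallel machines. *Comput. Oper. Res.* **139** 105634.

[2] Agnetis, A. and Lidbetter, T. (2020). The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines. *Oper. Res. Lett.* **48** 405–409.

[3] Benoit, A., Robert, Y., Rosenberg, A. L. and Vivien, F. (2013). Static strategies for worksharing with unrecoverable interruptions. *Theory Comput. Syst.* **53** 386–423.

[4] Epstein, B. and Ma, W. (2022). Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059.

[5] Graham, R. L. (1969). Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* **17** 416–429.

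[6] Hall, G. J., Jr. (1976). Sequential search with random overlook probabilities. *Ann. Statist.* **4** 807–816.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[8] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

[9] Lidbetter, T. (2020). Search and rescue in the face of uncertain threats. *European J. Oper. Res.* **285** 1153–1160.

[10] Purohit, M., Gollapudi, S. and Raghavan, M. (2019). Hiring under uncertainty. *Proc. 36th Internat. Conf. Machine Learning.*

[11] Sweat, C. W. (1970). Sequential search with discounted income, the discount a function of the cell searched. *Ann. Math. Statist.* **41** 1446–1455.

[12] Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* **102** 1344–1360.
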